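# Sufficient conditions for heterogeneous outcomes: bounded-degree networks with three random ties per agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A steady state of a multi-agent system is *heterogeneous* if no two agents share an outcome. Sikder gave necessary conditions for averaging dynamics to produce such a state and left the search for sufficient conditions open. We show that a little randomness in the topology makes the obvious necessary condition sufficient.

Take any undirected network with bounded degrees and weights, and any private signals whose weights are bounded away from one. Then add an independent, uniformly random graph with prescribed bounded degrees, all at least three. With probability tending to one, the steady state is a consensus if the signals in use agree, and is heterogeneous otherwise. All gaps are at least an inverse polynomial in the number of agents times the disagreement between the signals. No parameter has to be generic, and two informed agents are enough.

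The proof rests on an anti-concentration estimate for the Green function of these networks at arbitrarily fine polynomial scales. We give applications to recommender systems, linear quadratic games and centrality measures.

## 1 Introduction

Many models of social and economic behaviour let each agent move towards an average of its neighbours. On a fixed connected network, averaging alone leaves consensus as the only steady state. The usual way to obtain lasting disagreement is to give agents private signals, as in the Friedkin–Johnsen model [2].

Sikder [1] asked when such a model gives every agent an outcome of its own, and called these outcomes heterogeneous. That paper develops necessary conditions and closes by naming the absence of sufficient ones as a shortcoming. It also suggests that differences in network position will often separate all the agents, even when the signals take only two values.

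If the weights or signals are drawn from a density, a tie can be excluded by checking that a rational function is not identically zero. The suggestion is much harder to justify for the models that are usually simulated, which have equal weights, a few signal values and a sparse random graph. A tie is then an arithmetic coincidence involving the whole network, and there are about $N^2/2$ pairs among $N$ agents at which it might occur.

Earlier work does not exclude these coincidences. For opinion dynamics on random networks there are concentration results [3, 4] and descriptions of the limiting opinion distribution [5]. These cannot distinguish equal opinions from close ones. The clusters studied in [6] are ties that hold for every choice of weights.

The closest results come from random graph theory. Isaev et al. [7] show that colour refinement, started from any non-trivial colouring, distinguishes all vertices of a random regular graph of large degree. This excludes ties caused by equitable partitions, but does not show that one numerical statistic separates the vertices. Huang [8] and Mészáros [9] exclude a different coincidence, singularity of the adjacency matrix, and Lei [10] has determined its probability. Local laws [11] approximate Green function entries up to a small negative power of $N$, whereas the smallest gap between $N$ bounded numbers is $O(1/N)$. To our knowledge, heterogeneity was not known even for a random cubic graph with two informed agents.

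We work with an arbitrary bounded-degree network to which a few random ties per agent are added, in the spirit of [13, 14]. Section 2 sets up the model. Section 3 states the results and explains the argument, and Section 4 applies them. The proof of the main estimate is in the Appendix.

The paper makes three contributions. The first is a necessary and sufficient condition for heterogeneity, with high probability, in this class of networks: the private signals must not all agree. The second is the anti-concentration estimate behind it, which is strong enough to treat polynomially many coincidences at once. The third is a proof, for these networks, of the heterogeneity that [1] predicts for recommender systems and linear quadratic games.

## 2 Model and Definitions

The agents are $\mathcal V=\{1,\dots,N\}$, and their states evolve by

$$x(t+1)=(I-\Lambda)Ax(t)+\Lambda b. \tag{1}$$

Here $b\in\mathbb R^N$ lists the private signals, and $\Lambda=\operatorname{diag}(\lambda_v)$ gives the weights placed on them. An agent is *informed* if $\lambda_v>0$. The interaction matrix is

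$$A_{uv}=W_{uv}/w_u,\qquad W=W_0+R,\qquad w_u=\sum_vW_{uv}.$$

We fix an integer $D\ge3$ and make the following assumptions.

1. The *base network* $W_0$ is a symmetric matrix with entries in $[0,D]$ and at most $D$ non-zero entries in each row.
2. The *random ties* $R$ are the adjacency matrix of a uniformly random simple graph with prescribed degrees $d_v\in\{3,\dots,D\}$, whose sum is even.
3. The weights satisfy $0\le\lambda_v\le1-1/D$, and at least one agent is informed.

The data $W_0,(d_v),\Lambda,b$ are deterministic and may depend on $N$ in any way. The base network may be empty, a lattice or a union of cliques, and the signals may be aligned with it. Since $D$ is arbitrary, the random ties may carry an arbitrarily small fixed share of each agent's attention.

An event holds *with high probability* if its probability tends to one as $N\to\infty$, uniformly over the data for fixed $D$.

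### 2.1 Heterogeneous outcomes

The first definition is taken from [1].

**Definition 1** (Heterogeneity). Let $\mathcal H(x)=\min_{i\ne j}|x_i-x_j|$. A state is *heterogeneous* if $\mathcal H(x)>0$. It is a *consensus* if all its entries are equal, and *fragmented* if it is neither heterogeneous nor a consensus.

**Definition 2** (Signal disagreement). Let

$$\beta=\min_{m\in\mathbb R}\ \max_v\ \lambda_v|b_v-m|.$$

Thus $\beta=0$ exactly when all informed agents receive the same signal.

If the network is connected, $(I-\Lambda)A$ has spectral radius less than one, so (1) converges to a steady state $x^*$ that does not depend on $x(0)$. Time-varying models with $A(t)\to A$ and $b(t)\to b$ have the same limit. If $\beta=0$, this limit is a consensus.

## 3 Consensus, fragmentation and heterogeneity

**Theorem 1.** *There is a constant $C=C(D)$ such that, under Assumptions 1–3, with high probability the dynamics converge and*

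$$\mathcal H(x^*)\ge N^{-C}\beta .$$

**Corollary 1.** *Under Assumptions 1–3, with high probability the steady state is not fragmented. It is a consensus if all informed agents receive the same signal, and it is heterogeneous otherwise.*

Three features of the theorem cannot be improved.

- **Two random ties are not enough.** Take $W_0=0$, $d_v=2$, equal weights $\lambda_v$ and $b=e_1$. The network is a union of cycles, and the two neighbours of agent 1 always agree.
- **The exponent must depend on $D$.** Take $W_0=0$, $d_v=3$, $\lambda_v=1-1/D$ and $b=e_1$. An agent at distance $t$ from agent 1 has an outcome in $[0,D^{-t}]$, so $\mathcal H(x^*)=O(N^{-\log_2D})$.
- **The signals cannot be chosen after the ties.** Once the network is known, $x_1^*=x_2^*$ is one linear condition on $b$. With three informed agents it has a solution with $\beta>0$.

### 3.1 Steady state outcomes

Let $L=\operatorname{diag}(w)-W$ be the Laplacian, and put

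$$\kappa_v=\frac{w_v\lambda_v}{1-\lambda_v},\qquad f_v=\kappa_vb_v,\qquad M=L+\operatorname{diag}(\kappa),\qquad G=M^{-1}.$$

The vectors $\kappa$ and $f$ are deterministic. The steady state equation is $Mx^*=f$, so $x^*=Gf$. The Green function $G$ is the fundamental matrix of [1] with rescaled columns.

Since $G\kappa=\mathbf 1$, adding a multiple of $\kappa$ to a vector $h$ only shifts $Gh$ by a constant. We therefore measure $h$ by

$$[h]=\min_{m\in\mathbb R}\|h-m\kappa\|_\infty .$$

Call $h$ *admissible* if it agrees with some vector of $\mathcal F=\operatorname{span}(\kappa,f)$ outside at most two coordinates.

**Theorem 2.** *Under Assumptions 1–3 there are a constant $C_0=C_0(D)$ and an event $\mathcal E$ of high probability, on which the network is connected, with the following property. For every $K>0$, every $a\in\mathbb R$ and all deterministic admissible $h,h'$ with $[h]=[h']=1$,*

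$$\mathbb P\Big(\mathcal E\cap\big\{|h^TGh'-a|\le N^{-C_0-K}\big\}\Big)\le C(D,K)\,N^{-K}.$$

The event $\mathcal E$ removes local accidents, such as two agents with the same neighbours. It does not depend on $h$, $h'$, $a$ or $K$, so its failure probability is counted only once in a union bound.

*Proof of Theorem 1.* Suppose $\beta>0$. Since $\kappa_v\ge\lambda_v\ge0$, we have $[f]\ge\beta$ and $[e_i-e_j]\ge1$. Apply Theorem 2 to the normalised vectors $e_i-e_j$ and $f$, with $a=0$ and $K=3$, and sum over the pairs $i\ne j$. ∎

### 3.2 Chains of switchings and random walks

A *switching* replaces two random ties by two others on the same four agents. Switchings are a classical tool [15], and their effect on the Green function is central to [11, 12]. We choose a polylogarithmic number of them, so that $h^TGh'$ becomes a function $\phi$ of independent bits. The difficulty is that the switchings interact, and their interactions are far larger than the scale $N^{-C_0-K}$ that we need to resolve.

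We use the interactions themselves to reach that scale. Arrange $k$ switchings in a chain, with consecutive ones joined by a non-backtracking walk along which influence decays by a factor $\theta$. The term of $\phi$ that involves all $k$ of them then has size proportional to $\theta^{k-1}$. By choosing $k$ and $\theta$, we can place this term at any sufficiently fine polynomial scale. Taking differences $k$ times removes every larger term. With many chains at each scale, the characteristic function of $\phi$ is very small at all the relevant frequencies.

The differencing is the decoupling method of [16]. Its use on characteristic functions, with different terms isolated at different frequencies, follows Berkowitz [17] and Sah and Sawhney [18], who applied it to subgraph counts. The new ingredient is the construction of chains that supply a suitable term at each frequency.

## 4 Examples and Applications

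Throughout this section the network satisfies Assumptions 1 and 2. We enlarge $D$ when needed to meet Assumption 3.

### 4.1 Two informed agents

Let $\lambda_1=\lambda_2=1/2$, $b_1=1$ and $b_2=-1$, with all other agents uninformed. The steady state minimises $y^TLy+\sum_v\kappa_v(y_v-b_v)^2$. Comparing with $y=0$ and using Lemma 2(b) below shows that its empirical variance is $O(1/N)$ with high probability. This is the kind of near-agreement studied in [3]. Nevertheless, Theorem 1 shows that with high probability no two agents agree exactly.

### 4.2 Recommender systems

The recommender model in [1] is

$$x(t+1)=(1-\alpha)Ax(t)+\alpha\operatorname{sign}(x(t)).$$

For $\alpha>1/2$, that paper asserts without proof that the steady state is heterogeneous with high probability.

**Corollary 2.** *Fix $\alpha\in(1/2,1)$. Let $x(0)\in[-1,1]^N$ be independent of $R$, with no zero entries and with entries of both signs. Then with high probability $\mathcal H(x^*)\ge N^{-C}$, where $C=C(D,\alpha)$.*

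*Proof.* The states stay in $[-1,1]$, and no sign changes because $\alpha>1-\alpha$. The model is therefore (1) with $b=\operatorname{sign}(x(0))$ and $\beta=\alpha$. ∎

### 4.3 Linear quadratic games and centrality

A linear quadratic game with spillovers $\alpha W$ and rewards $r$ has equilibrium $x^*=Fr$, where $F=(I-\alpha W)^{-1}$.

**Corollary 3.** *Fix $\alpha>0$, suppose that $\alpha w_v<1$ for all $v$, and let $r$ be deterministic. With high probability:*

- *the equilibrium is heterogeneous unless $r_v/(1-\alpha w_v)$ is constant;*
- *the sensitivities $F_{ii}=\partial x_i^*/\partial r_i$ are pairwise distinct;*
- *every column of $F$ has pairwise distinct entries.*

*Proof.* Take $\lambda_v=1-\alpha w_v$ and $b_v=r_v/\lambda_v$. The first claim is then Corollary 1. We have $F=G/\alpha$, and every $\kappa_v$ is positive, so $[h]>0$ for every non-zero $h$ with at most two non-zero entries. Apply Theorem 2 with $K=4$ and a union bound to

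$$G_{ii}-G_{jj}=(e_i-e_j)^TG(e_i+e_j),\qquad G_{il}-G_{jl}=(e_i-e_j)^TGe_l. \qquad ∎$$

Taking $r=\mathbf 1$ shows that, with high probability, Katz–Bonacich centrality has no ties unless all the weighted degrees $w_v$ are equal. A single agent of different degree is enough to separate everyone.

The same holds for PageRank with a fixed restart probability $\lambda\in(0,1)$ and uniform restarts. The PageRank of $v$ is $w_vx_v^*$ for $\Lambda=\lambda I$ and $b_v=1/(Nw_v)$, so Theorem 2 applies to $w_ie_i-w_je_j$ and $f$.

## 5 Conclusion

On undirected bounded-degree networks with at least three random ties per agent, and with signal weights bounded away from one, any disagreement between private signals separates all agents with high probability. This supplies sufficient conditions of the kind sought in [1], and confirms that topology alone can produce the individual variation.

We have not determined the best exponent in Theorem 1 or the limiting distribution of outcomes. The proof also does not cover directed networks or sparse Erdős–Rényi graphs. In the latter, leaves attached to a common agent can force ties, so a different statement would be needed.

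## Appendix

Throughout, $N$ is large and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change from line to line. They depend only on $D$, except in A5, where they may also depend on $K$.

We use the configuration model. Give each vertex $v$ a set of $d_v$ *stubs*, and let $\pi$ be a uniform perfect matching of the set $S$ of all stubs. The partner of $q$ is $\pi q$. A stub used as an index stands for its vertex. The resulting multigraph is simple with probability at least $c$ [19], and conditionally on this it has the law of $R$. It therefore suffices to bound probabilities for $\pi$.

Parallel edges add their weights, and loops contribute nothing to $L$. Distances and neighbours refer to base and random edges together, unless stated otherwise. Each vertex has at most $2D$ neighbours, and the absolute row sums of $M$ are at most $C$. We write $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$.

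### A1: Steady states are not nearly constant on most of the network

**Lemma 1.** *For $1\le n\le N/(14D)$ there is a deterministic set $Z_n$ of $14Dn$ vertices with the following property. If $z\in\mathcal F$ and fewer than $7Dn$ vertices have $|z_v|>t$, then $|z_v|\le2t$ for all $v\notin Z_n$.*

*Proof.* Attach to $v$ the point $P_v=(\kappa_v,f_v)\in\mathbb R^2$. Any set of at least two vertices contains a pair such that each of its points is a combination of the pair's points with coefficients in $[-1,1]$. If the points span the plane, maximise the absolute determinant and use Cramer's rule. Otherwise take a longest point and any other. This is a barycentric spanner [20].

Remove such a pair from $\mathcal V$, then such a pair from the remainder, and so on. Let $Z_n$ be the union of the first $7Dn$ pairs. One of these pairs has $|z|\le t$ at both vertices, and every vertex outside $Z_n$ was still present when it was chosen. ∎

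Let $U$ be a set of $n$ vertices. Reveal the partners of its stubs one at a time, skipping stubs already matched. A step is a *collision* if the partner's vertex is in $U\cup Z_n$, is a base neighbour of $U$, or was reached at an earlier step. Let $\operatorname{col}(U)$ count the collisions.

A *witness* of $U$ is a vertex outside $U\cup Z_n$ that has no base edge and exactly one random edge to $U$. Each collision costs at most two witnesses, so

$$\#\{\text{witnesses of }U\}\ge3n-2\operatorname{col}(U). \tag{2}$$

Counts of this kind are a standard way to exclude sparse null vectors; see [10, Lemma 2.1].

**Lemma 2.** *There is $\rho=\rho(D)>0$ such that, with high probability:*

*(a) every $U$ with $1\le n=|U|\le\rho N$ has $\operatorname{col}(U)\le|U\setminus Z_n|+\lceil n/4\rceil-1$;*

*(b) $y^TLy\ge c\|\Pi y\|^2$ for all $y$.*

*Proof.* (a) There are at most $Dn$ steps, and each is a collision with conditional probability at most $Cn/N$. The number of sets with $|U\setminus Z_n|=j$ is at most $2^{14Dn}N^j/j!\le C^n(N/n)^j$. For small $\rho$, the failure probability is at most

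$$\sum_{n\le\rho N}\sum_{j\le n}C^n\Big(\frac Nn\Big)^j2^{Dn}\Big(\frac{Cn}N\Big)^{j+\lceil n/4\rceil}\le\sum_{n\le\rho N}\Big(C\Big(\frac nN\Big)^{1/4}\Big)^n=o(1).$$

(b) By (a) and (2), at least $n/5$ random edges leave each set of size $n\le\rho N$.

Now let $\rho N<n\le N/2$, and let $U$ have $s$ stubs. If exactly $j$ random edges leave $U$, then some $s-j$ of its stubs are matched among themselves. A given set of $2t$ stubs is matched within itself with probability $\binom{|S|/2}{t}/\binom{|S|}{2t}\le\binom{|S|}{2t}^{-1/2}$. Also,

$$\binom{|S|}{s-j}\binom{|S|}{j}\ge\binom{|S|}{s}\ge\binom{3N}{3n}\ge\binom Nn^3 .$$

The probability that some such $U$ has at most $\delta N$ leaving random edges is therefore at most

$$\sum_{\rho N<n\le N/2}\binom Nn^{-1/2}\sum_{j\le\delta N}\binom{|S|}{j}^{3/2},$$

which is $o(1)$ for small $\delta$. So the random edges have edge expansion $\iota\ge c$. Cheeger's inequality [21] bounds their second Laplacian eigenvalue below by $\iota^2/(2D)$. Base edges only increase $y^TLy$. ∎

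When (b) holds, $M$ is positive definite. Put

$$\Gamma=\Pi G\Pi .$$

If $z\perp\mathbf 1$ and $y=Gz$, then $c\|\Pi y\|^2\le y^TMy=y^Tz\le\|\Pi y\|\|z\|$. Hence $\|\Gamma\|\le C$.

**Lemma 3.** *There is $C_1=C_1(D)$ with the following property. Suppose that $\pi$ is simple and satisfies Lemma 2, and let $h$ be admissible with $[h]=1$. Then $\|\Pi Gh\|\le CN$. Moreover, for every $m\in\mathbb R$, at least $\rho N$ vertices satisfy $|(Gh)_v-m|\ge N^{-C_1}$.*

*Proof.* For the first claim we may subtract a multiple of $\kappa$ and assume $\|h\|_\infty=1$. The vector $h_0=h-\kappa(\mathbf 1^Th)/(\mathbf 1^T\kappa)$ is orthogonal to $\mathbf 1$ and has $\ell^1$ norm at most $2N$, and $\Pi Gh=\Gamma h_0$.

For the second, put $y=Gh-m\mathbf 1$. Then $My=h-m\kappa$ agrees with a vector of $\mathcal F$ outside a set $J$ of at most two vertices. Let $t_1\ge t_2\ge\cdots$ be the numbers $|y_v|$ in decreasing order. Since $\|My\|_\infty\ge1$, we have $t_1\ge c$. We claim that

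$$t_{n'}\ge c\,t_n\qquad\text{for } n\le\rho N,\quad n'=n+\lceil n/(20D)\rceil. \tag{3}$$

Applying (3) $O(\log N)$ times proves the lemma.

Let $U\subseteq U'$ consist of the first $n$ and the first $n'-1$ vertices in this order. The set $U'$, its neighbours and $J$ together contain fewer than $7Dn$ vertices. Everywhere else $|My|\le Ct_{n'}$. Lemma 1 gives

$$|(My)_v|\le Ct_{n'}\qquad\text{for all }v\notin Z_n\cup J. \tag{4}$$

Suppose that some witness $v$ of $U$ lies outside $J$ and is neither in nor adjacent to $U'\setminus U$. Then $|(My)_v|\ge t_n-Ct_{n'}$, and (3) follows from (4).

If $n\ge3$, such a witness exists. There are at least $n-2\lceil n/4\rceil+2\ge n/5+2$ witnesses, whereas $U'\setminus U$ and its neighbours number fewer than $n/5$.

If $n\le2$, then $U'=U$ and $\operatorname{col}(U)\le|U\setminus Z_n|$. For $n=1$, simplicity improves (2) to $3-\operatorname{col}(U)$. So for both values of $n$ there are at least two witnesses, and at least three if $U$ meets $Z_n$.

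The only remaining case is that $J$ consists of two witnesses and $U$ misses $Z_n$. Then (4) applies to the first vertex $v$ of $U$. Since $|y_v|$ is maximal, every edge at $v$ contributes non-negatively to $\operatorname{sign}(y_v)(My)_v$. At least one random edge joins $v$ to a vertex outside $U$, so $|(My)_v|\ge t_1-t_{n'}$. This gives (3) again. ∎

### A2: The Green function along random walks

A *walk of length $\ell$* is a sequence of stubs $a_0,\bar a_0,\dots,a_\ell,\bar a_\ell$. The first stub is uniform unless specified. The stub $\bar a_t$ is uniform among the other stubs at the vertex of $a_t$, and $a_{t+1}=\pi\bar a_t$.

Given $\pi$, a possible walk through vertices $v_0,\dots,v_\ell$ has probability $|S|^{-1}\prod_t(d_{v_t}-1)^{-1}$. Its law is therefore invariant under reversal, and each of its stubs is uniform.

A *probe* consists of $\lfloor N^{1/100}\rfloor$ independent walks of length $\lfloor N^{1/100}\rfloor$. Let $\Omega$ be the set of vertices within distance $r=\lfloor\log N/(10\log 2D)\rfloor$ of these walks. We regard $\Omega$ as an induced multigraph, and note that $|\Omega|\le CN^{3/25}$. The probe is *clean* if:

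- its walks are self-avoiding and lie in different components of $\Omega$;
- every random edge inside $\Omega$ is a bridge of $\Omega$;
- $\sum_{v\in\Omega}\kappa_v\le N^{-3/4}\,\mathbf 1^T\kappa$.

Call $\pi$ *good* if it is simple, satisfies Lemma 2, and gives a clean probe with conditional probability at least $1-N^{-1/10}$. Goodness depends only on the graph, and it is the event $\mathcal E$ of Theorem 2.

**Lemma 4.** *Conditionally on being simple, $\pi$ is good with high probability.*

*Proof.* Reveal $\pi$ as needed, first along the walks and then at all stubs of $\Omega$ in breadth-first order. Call the vertex of each initial stub, and of each newly revealed partner, a *landing*. There are at most $CN^{3/25}$ landings. A base ball of radius $2r+1$ has at most $CN^{1/5}$ vertices. So the probability that some landing is within base distance $2r+1$ of an earlier one is at most $CN^{6/25+1/5-1}\le N^{-1/2}$.

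Suppose this does not happen. The base balls of radius $r$ about the landings are then disjoint, have no base edges between them, and cover $\Omega$. Each revealed random edge joins an existing ball to the centre of a new one. Contracting the balls gives a forest with one tree for each walk, which proves the first two conditions.

Each vertex lies in $\Omega$ with probability at most $CN^{3/25-1}$. By Markov's inequality, the third condition fails with probability at most $CN^{-13/100}$. A second application of Markov's inequality, now over $\pi$, completes the proof. ∎

Fix a good $\pi$ and a clean probe. Let $\widehat M$ be the principal submatrix of $M$ on $\Omega$, and let $\widehat G=\widehat M^{-1}$.

The random edges inside $\Omega$ form a forest. Root each tree, and use $(s-t)^2\ge s^2/3-t^2/2$ for the values $s$ at a parent and $t$ at its child. Each vertex has at least two random edges that lead to a child or leave $\Omega$. Hence $\widehat M\succeq(\frac23-\frac12)I=\frac16I$.

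For a constant $C_*\ge\|M\|$, the matrix $P=I-\widehat M/C_*$ has non-negative entries and norm at most $1-c$, and $\widehat G=C_*^{-1}\sum_{t\ge0}P^t$. This series gives

$$0\le\widehat G_{uv}\le Ce^{-c\operatorname{dist}_\Omega(u,v)}, \tag{5}$$

$$\widehat G_{vv}\ge c,\qquad \widehat G_{uv'}\ge c\,\widehat G_{uv}\quad\text{if $vv'$ is a random edge inside }\Omega, \tag{6}$$

$$\widehat G_{uv}=\widehat G_{uw}\widehat G_{wv}/\widehat G_{ww}\quad\text{if every path in $\Omega$ from $u$ to $v$ meets }w. \tag{7}$$

For (7), split each path at its first visit to $w$. The identity includes the case where there is no path.

**Lemma 5.** *There is $\varepsilon=\varepsilon(D)\in(0,1/100)$ such that $|\Gamma_{uv}-\widehat G_{uv}|\le N^{-4\varepsilon}$ whenever $u$ and $v$ are within distance one of the walks.*

*Proof.* Extend $z=\widehat Ge_v$ by zero. Then $Mz=e_v-\nu$, where $\nu$ depends only on values of $z$ at distance at least $r-1$ from $v$. The series for $\widehat G$ gives $\|\nu\|\le Ce^{-cr}$.

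Put $m=\kappa^Tz/\mathbf 1^T\kappa$. The vector $Mz-m\kappa$ is orthogonal to $\mathbf 1$, so $\Gamma(Mz-m\kappa)=\Pi z$. Hence

$$\Gamma e_v=\Pi z+\Gamma(\nu+m\kappa).$$

Cleanness gives $|m|\le CN^{-3/4}$, so $\|m\kappa\|\le CN^{-1/4}$. Finally, $\|z-\Pi z\|_\infty\le CN^{-1/2}$. ∎

By (5) and (6), there are deterministic integers $\ell_-<\ell_+$, both of order $\log N$, such that every walk $v_0,v_1,\dots$ of a clean probe has $\widehat G_{v_0v_{\ell_-}}>N^{-\varepsilon}$ and $\widehat G_{v_0v_{\ell_+}}<N^{-2\varepsilon}$.

Given $\theta\in[N^{-2\varepsilon},N^{-\varepsilon}]$, take the first $\ell>\ell_-$ with $\widehat G_{v_0v_\ell}\le\theta$. Then (6) and Lemma 5 give a constant $c_1=c_1(D)$ such that

$$c_1\theta\le\Gamma_{v_0v_\ell}\le2\theta\qquad\text{for some }\ell\in[\ell_-,\ell_+]. \tag{8}$$

### A3: Switchings and chains

A *site* is an ordered pair of stubs $(q,u)$. Its *ports* are $q,u,\pi q,\pi u$. *Flipping* the site replaces the pairs $\{q,\pi q\},\{u,\pi u\}$ by $\{q,u\},\{\pi q,\pi u\}$. This adds to $M$ the matrix

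$$\Delta=-(e_q-e_{\pi u})(e_u-e_{\pi q})^T-(e_u-e_{\pi q})(e_q-e_{\pi u})^T .$$

When the inverse exists, put $T=\Delta(I+\Gamma\Delta)^{-1}$. This matrix is symmetric, is supported on the ports, and satisfies

$$T\mathbf 1=0,\qquad T=\Delta-\Delta\Gamma T=\Delta-T\Gamma\Delta. \tag{9}$$

**Lemma 6.** *Let $\pi$ be good, and let $q,u$ be stubs of different walks in a clean probe. Then the ports lie at four distinct vertices, $T$ exists, $\|T\|\le C_2(D)$, and*

$$c\le|(\Gamma T\Gamma)_{qu}|\le C. \tag{10}$$

*Proof.* The two edges lie in different components of $\Omega$, so the random edges inside $\Omega$ still form a forest after the flip. Thus $\widehat G'=(\widehat M+\Delta)^{-1}$ has norm at most 6 and satisfies (6) in the flipped graph.

Restrict all matrices to the four ports. The resolvent identity gives $(I+\widehat G\Delta)^{-1}=I-\widehat G'\Delta$, which is bounded. By Lemma 5, $T$ exists and equals $\Delta-\Delta\widehat G'\Delta+O(N^{-4\varepsilon})$. Consequently $\Gamma T\Gamma=\widehat G-\widehat G'+O(N^{-4\varepsilon})$ on the ports. Now $\widehat G_{qu}=0$, while $\widehat G'_{qu}\ge c$. ∎

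Call a site *regular* if its ports lie at distinct vertices, $T$ exists and $\|T\|\le C_2$. For a regular site, (9) gives $c\|\Delta y\|\le\|Ty\|\le C\|\Delta y\|$ for every $y$. A *uniform site* consists of two independent uniform stubs. For good $\pi$, it is regular with probability at least $1-N^{-1/10}$.

**Chains.** Fix an integer $k_*\ge3$. To generate a *chain*, choose independently and uniformly a size $k\in\{3,\dots,k_*\}$, integer lengths $\ell_1,\dots,\ell_{k-1}\in[\ell_-,\ell_+]$, states $\sigma_1,\dots,\sigma_k\in\{0,1\}$, and a stub $q_1$. Then do the following for $l=1,\dots,k$.

1. Draw a fresh uniform stub $u_l$. The $l$-th site is $(q_l,u_l)$.
2. Put $q_l'=\pi u_l$. Put $(p_l,p_l')=(u_l,\pi q_l)$ if $\sigma_l=0$, and $(p_l,p_l')=(\pi q_l,u_l)$ if $\sigma_l=1$.
3. If $l<k$, run a walk of length $\ell_l$ with first stub $p_l$, and let $q_{l+1}$ be its last stub.

Each site, taken alone, is uniform. In state 0 the matching contains $\{q_l,p_l'\}$ and $\{q_l',p_l\}$. In state 1 it contains $\{q_l,p_l\}$ and $\{q_l',p_l'\}$. Flipping exchanges these two arrangements.

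A *scaffold* is a prescribed number of chains, independent given $\pi$. This number will be at most a fixed power of $\log N$. The *record* of a scaffold lists the sizes, the lengths, the stubs $q_l,p_l,q_l',p_l'$ and the stubs of the walks. It does not list the states. A record is *proper* if no stub occurs twice, apart from $p_l$ and $q_{l+1}$ being the ends of their walk.

The probability of a compatible triple $(\pi,\sigma,\text{record})$ depends only on the record. Indeed, $\pi$ and $\sigma$ are uniform, each fresh stub contributes $1/|S|$, and each vertex $v$ of a walk contributes $1/(d_v-1)$.

If the record is proper, flipping any set of sites and changing their states gives another compatible triple with the same record. Call the resulting set of triples a *cube*. The cubes partition the triples with proper records, and

$$\text{all triples in a cube have the same probability.} \tag{11}$$

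Given the sizes, lengths and states, a scaffold is built from independent walks with uniform first stubs. To see this, regard $q_1$ as the last stub of a walk of length zero. Each $u_l$ starts a new walk, possibly of length zero, and at a site in state 1 the preceding walk continues. We can therefore extend the scaffold to a probe. We call the scaffold clean if this probe is clean.

Suppose that $\pi$ is good and the scaffold is clean. The walks are self-avoiding and the random edges are bridges, so the record is proper. Lemma 6 applies to every site. Ports of different sites lie in different components of $\Omega$ or are separated by at least $\ell_-$ bridges. By (5) and Lemma 5, the $4\times4$ block of $\Gamma$ between two sites satisfies

$$\|\Gamma_{ss'}\|\le N^{-c}\qquad(s\ne s'). \tag{12}$$

Let $g=Gh$ and $g'=Gh'$. A *word* is a non-empty sequence $\mathbf s=(s_1,\dots,s_j)$ of sites in which consecutive letters differ. Its *weight* is

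$$\omega(\mathbf s)=(-1)^jg^TT_{s_1}\Gamma T_{s_2}\Gamma\cdots\Gamma T_{s_j}g'.$$

For $j\ge2$,

$$|\omega(\mathbf s)|\le C^j\,\|\Delta_{s_1}g\|\,\|\Delta_{s_j}g'\|\prod_{i<j}\|\Gamma_{s_is_{i+1}}\|. \tag{13}$$

**Lemma 7.** *Let $\pi$ be good and the scaffold clean. For every choice of bits $\tau_s\in\{0,1\}$, the matrix $M_\tau=M+\sum_s\tau_s\Delta_s$ is invertible, and*

$$\phi(\tau):=h^TM_\tau^{-1}h'=h^TGh'+\sum_{\mathbf s}\omega(\mathbf s)\,\tau_{s_1}\cdots\tau_{s_j}.$$

*The series converges absolutely.*

*Proof.* The number of sites is polylogarithmic. By (12), the system

$$z_s=\tau_sT_s\Big(g'-\Gamma\sum_{s'\ne s}z_{s'}\Big)$$

is solved by an absolutely convergent Neumann series. Put $y=g'-G\sum_sz_s$. Since $z_{s'}\perp\mathbf 1$ and $\Delta_s\mathbf 1=0$, we have $\Delta_sGz_{s'}=\Delta_s\Gamma z_{s'}$. Then (9) gives $\tau_s\Delta_sy=z_s$, and so $M_\tau y=h'$.

This works for every vector $h'$, so $M_\tau$ is invertible. Expanding $h^Ty=h^TGh'-\sum_sg^Tz_s$ gives the formula. ∎

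### A4: A decoupling inequality

For a multilinear polynomial in $\{0,1\}$-valued variables, let $\|\cdot\|_*$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it does not increase when some variables are fixed.

**Lemma 8.** *Among finitely many independent uniform bits, single out distinct bits $\tau_{i,l}$ for $i\le n$ and $l\le k$. Call $\{\tau_{i,l}:i\le n\}$ the $l$-th block. Suppose that*

$$\psi=\sum_{i\le n}\gamma_i\prod_{l\le k}\tau_{i,l}+\psi_1+\psi_2,$$

*where all coefficients are real, $\delta\le|\gamma_i|\le1$, every monomial of $\psi_1$ misses some block, and $\|\psi_2\|_*\le1$. Then*

$$|\mathbb Ee^{\mathrm i\psi}|\le\exp\big(1-4^{-k-1}\delta^2n\big).$$

*Proof.* Condition on the bits outside the blocks. Take two independent copies of each block, and let $\Box\psi$ be the alternating sum of $\psi$ over the $2^k$ ways to choose one copy of each. Applying Cauchy–Schwarz once for each block gives

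$$|\mathbb Ee^{\mathrm i\psi}|^{2^k}\le\mathbb Ee^{\mathrm i\Box\psi}.$$

We have $\Box\psi_1=0$. Hence $\Box\psi=\sum_i\gamma_iQ_i+\Box\psi_2$, where $Q_i=\prod_l(\tau_{i,l}-\tau'_{i,l})$. Since $\|\Box\psi_2\|_*\le2^k$, the function $e^{\mathrm i\Box\psi_2}$ is a polynomial of norm at most $\exp(2^k)$.

Multiply any monomial by $\exp(\mathrm i\sum_i\gamma_iQ_i)$. The expectation of the product factorises over $i$. If the monomial contains a bit with first index $i$, the $i$-th factor has modulus at most $1/2$. Otherwise that factor is $1-2^{-k}(1-\cos\gamma_i)$. In both cases its modulus is at most $1-2^{-k}\delta^2/4$. Therefore

$$|\mathbb Ee^{\mathrm i\Box\psi}|\le\exp\big(2^k-2^{-k}\delta^2n/4\big).$$

Take the $2^k$-th root. ∎

### A5: Proof of Theorem 2

Fix $h,h',a$ and $K$. In Steps 1–4 we also fix a good $\pi$, and show that a random cube through $\pi$ usually has few corners at which $\phi$ is close to $a$. Step 5 averages over $\pi$.

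**Step 1: The size of a typical switching.** For a uniform site put $X=\|\Delta g\|$ and $Y=\|\Delta g'\|$. By Lemma 3, both are at most $CN$. When the ports lie at distinct vertices, $X\ge|g_q-g_{\pi u}|$. The stubs $q$ and $\pi u$ are independent and uniform, so Lemma 3 gives $\mathbb P(X\ge N^{-C_1})\ge c$. The same holds for $Y$.

Define, in this order,

$$j_0=\Big\lceil\frac{4(C_1+2)}{\varepsilon}\Big\rceil,\quad C_0=\frac{j_0\varepsilon}2+2,\quad k_*=\Big\lceil\frac{C_0+K+3}{\varepsilon}\Big\rceil+2,\quad \mu_i=(\log N)^{-4^i(k_*+3)}.$$

Note that $C_0$ depends only on $D$.

Consider the probabilities $\mathbb P(X\ge t)$ and $\mathbb P(Y\ge t)$ at the grid points $t=N^{j\varepsilon/4}$, where $j$ is an integer with $|j|\le j_0$. There are at most $4j_0+2$ of them. So one of the intervals $[\mu_{i+1},\mu_i)$ with $0\le i\le4j_0+2$ contains none. Let $\mu=\mu(\pi)$ be the right endpoint of the first such interval.

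Let $X_0$ and $Y_0$ be the largest grid points at which the respective probabilities are at least $\mu$. They exist, and neither is the top grid point. Hence

$$\begin{aligned}\mathbb P(X\ge X_0)&\ge\mu,&\qquad\mathbb P(X\ge N^{\varepsilon/4}X_0)&<\mu^4,\\ \mathbb P(Y\ge Y_0)&\ge\mu,&\qquad\mathbb P(Y\ge N^{\varepsilon/4}Y_0)&<\mu^4.\end{aligned} \tag{14}$$

**Step 2: The two ends of a chain.** For a regular site $(q,u)$ put $\eta(y)=(\Gamma Ty)_u$. For any other site put $\eta=0$.

At a regular site, the vector $z=Ty$ is supported on the ports and is orthogonal to $\mathbf 1$. Thus $z^T\Gamma z=z^TGz\ge c\|z\|^2$. It follows that $|\Gamma Ty|\ge c\|\Delta y\|$ at one of the four ports.

The sites $(q,u)$, $(u,q)$, $(\pi q,\pi u)$ and $(\pi u,\pi q)$ have the same law and the same matrix $\Delta$. Each port is the second entry of one of them. By (14), there is therefore a constant $c_2>0$ such that

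$$\alpha_1=\frac{\eta(g)}{c_2X_0},\qquad\alpha_2=\frac{\eta(g')}{c_2Y_0}$$

satisfy $\mathbb P(|\alpha_1|\ge1)\ge\mu/5$ and $\mathbb P(|\alpha_2|\ge1)\ge\mu/5$.

Let tildes refer to a second, independent uniform site, and put

$$\Psi=\eta(g)\tilde\eta(g')+\eta(g')\tilde\eta(g)=c_2^2X_0Y_0(\alpha_1\tilde\alpha_2+\alpha_2\tilde\alpha_1).$$

We claim that the last bracket has modulus at least $1/2$ with probability at least $(\mu/40)^2$.

- Suppose that $|\alpha_1|,|\alpha_2|\ge1/2$ has probability at least $\mu/10$. With probability at least $(\mu/40)^2$, both sites have this property and the same pair of signs. The two terms then have the same sign.
- Otherwise, with probability at least $(\mu/10)^2$, we have $|\alpha_1|,|\tilde\alpha_2|\ge1$ and $|\alpha_2|,|\tilde\alpha_1|<1/2$. The first term then dominates.

This proves the claim. Since $|\Psi|\le CN^2$, a dyadic decomposition gives a number $\Psi_0$ with

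$$\Psi_0\ge cX_0Y_0,\qquad N^{1-C_0}\le\Psi_0\le N^3,\qquad\mathbb P(\Psi_0\le|\Psi|<2\Psi_0)\ge\frac{c\mu^2}{\log N}. \tag{15}$$

**Step 3: Chains at every scale.** Let $3\le k\le k_*$, and let $\theta\in[N^{-2\varepsilon},N^{-\varepsilon}]$ be an integer power of two. A chain is *$(k,\theta)$-tuned* if:

- it has $k$ sites, all in state 0;
- $c_1\theta\le\Gamma_{p_lq_{l+1}}\le2\theta$ for every $l<k$;
- $\Psi_0\le|\Psi|<2\Psi_0$, where $\eta$ is computed at $(q_1,u_1)$ and $\tilde\eta$ at $(u_k,q_k)$.

Conditionally on the first property, we can generate the chain from the stubs $q_1,u_k$ and $k-1$ independent walks of length $\ell_+$. Cut the $l$-th walk at length $\ell_l$, and reverse the last one. Because $k\ge3$, the stubs $q_1,u_1,q_k,u_k$ are independent and uniform, and they do not depend on the lengths.

With probability at least $c\mu^2/\log N-N^{-1/10}$, the third property holds and the walks extend to a clean probe. In that case (8) supplies a suitable length for each walk. The independently drawn lengths are all suitable with probability at least $\ell_+^{-(k-1)}$. So a chain is $(k,\theta)$-tuned with probability at least $c\mu^2(\log N)^{-k_*}$.

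Now take a scaffold of $\lceil\mu^{-3}\rceil$ chains. With probability $1-o(1)$, uniformly over good $\pi$, the following hold:

(i) the scaffold is clean;

(ii) every site has $X<N^{\varepsilon/4}X_0$ and $Y<N^{\varepsilon/4}Y_0$;

(iii) for every pair $(k,\theta)$, at least $\log^2N$ chains are $(k,\theta)$-tuned.

Property (i) follows from goodness, and (ii) from (14) and a union bound. For (iii), each of the $O(\log N)$ counts is binomial with mean at least $c\log^3N$, so Chernoff's bound applies.

**Step 4: The characteristic function on the cube.** Assume (i)–(iii), and let the bits $\tau_s$ be independent and uniform. Fix $(k,\theta)$, and call the $(k,\theta)$-tuned chains and their sites *selected*. Let the $l$-th block consist of the $l$-th sites of the selected chains. Note that the error in Lemma 5 is at most $\theta^2$.

Consider a selected chain. Let $v$ be a port of its $l$-th site and $v'$ a port of the next site. Every path in $\Omega$ from $v$ to $v'$ meets $p_l$, and every path from $p_l$ to $v'$ meets $q_{l+1}$. Two applications of (7), followed by Lemma 5, give

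$$\Gamma_{vv'}=\theta_l\,\Gamma_{vp_l}\Gamma_{q_{l+1}v'}+O(\theta^2),\qquad\theta_l=\frac{\Gamma_{p_lq_{l+1}}}{\Gamma_{p_lp_l}\Gamma_{q_{l+1}q_{l+1}}}\in[c\theta,C\theta]. \tag{16}$$

Call the two words that traverse a selected chain forwards and backwards its *main words*, and let $\gamma$ be the sum of their weights. Substituting (16) and using (ii), we get

$$\gamma=(-1)^k\,\Psi\prod_{l=1}^{k-1}\theta_l\prod_{l=2}^{k-1}(\Gamma T_l\Gamma)_{q_lp_l}+O\big(\theta^kN^{\varepsilon/2}X_0Y_0\big).$$

The error is $O(N^{-\varepsilon/2}\theta^{k-1}\Psi_0)$, by (15) and $\theta\le N^{-\varepsilon}$. Since $p_l=u_l$ in state 0, (10) gives

$$c\,\theta^{k-1}\Psi_0\le|\gamma|\le C_3\,\theta^{k-1}\Psi_0 \tag{17}$$

for a constant $C_3=C_3(D,K)$.

Next we bound all other words that meet every block. Call a pair of consecutive letters a *hop*. A selected site shares a component of $\Omega$ only with its neighbours in its own chain. So a hop $(s,s')$ with a selected end has $\|\Gamma_{ss'}\|\le C\theta$. Unless it joins neighbours in one chain, it has $\|\Gamma_{ss'}\|\le C\theta^2$.

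- Suppose the word has exactly $k$ letters. Then it has one letter in each block. As it is not a main word, some hop does not join neighbours in one chain. The product in (13) is at most $C\theta^k$.
- Suppose the word has $j>k$ letters. Then at least $k$ hops have a selected end. This is clear if every letter is selected. Otherwise, assign to each selected letter the adjacent hop leading towards a fixed unselected letter. By (12), the product in (13) is at most $C\theta^kN^{-c(j-k-1)}$.

If the scaffold has $n_s$ sites, there are at most $n_s^j$ words with $j$ letters, and $n_s$ is polylogarithmic. The absolute weights of all these words therefore sum to at most

$$Cn_s^{k+1}\theta^kN^{\varepsilon/2}X_0Y_0=o(\theta^{k-1}\Psi_0). \tag{18}$$

Now let $\xi\in[N^{C_0},N^{C_0+K}]$. By (15), $\xi\Psi_0=N^\zeta$ with $1\le\zeta\le C_0+K+3$. Choose $k=1+\lceil2\zeta/(3\varepsilon)\rceil$. Then $3\le k\le k_*$ and $\zeta/(k-1)\in[1.4\varepsilon,1.5\varepsilon]$. Let $\theta$ be the largest power of two with $C_3\xi\Psi_0\theta^{k-1}\le1$. It lies in $[N^{-2\varepsilon},N^{-\varepsilon}]$.

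By Lemma 7, (17) and (18), the polynomial $\xi\phi$ satisfies the hypotheses of Lemma 8 with $\delta\ge c$ and $n\ge\log^2N$. Hence

$$|\mathbb E_\tau e^{\mathrm i\xi\phi}|\le\exp(1-c\log^2N)\qquad\text{for all }\xi\in[N^{C_0},N^{C_0+K}].$$

Esseen's inequality [22] states that every real random variable $\phi$ satisfies

$$\mathbb P(|\phi-a|\le t)\le Ct\int_0^{1/t}|\mathbb Ee^{\mathrm i\xi\phi}|\,d\xi,$$

with an absolute constant $C$. Take $t=N^{-C_0-K}$, and bound the integrand by 1 for $\xi<N^{C_0}$. This gives

$$\mathbb P_\tau\big(|\phi-a|\le N^{-C_0-K}\big)\le C_4N^{-K},\qquad C_4=C_4(D,K). \tag{19}$$

**Step 5: Averaging over cubes.** Let $\mathcal B$ be the set of matchings for which $M$ is invertible and $|h^TGh'-a|\le N^{-C_0-K}$. Call a cube *sparse* if at most a fraction $C_4N^{-K}$ of its triples have their matching in $\mathcal B$. This is a property of the cube alone.

Fix one of the $4j_0+3$ possible values of $\mu$. Let $\mathcal B_\mu$ consist of the good matchings in $\mathcal B$ with $\mu(\pi)=\mu$. Draw a uniform matching $\pi$, and then a scaffold of $\lceil\mu^{-3}\rceil$ chains.

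For each $\pi\in\mathcal B_\mu$, Step 3 and (19) show that, with conditional probability at least $1/2$, the record is proper and the cube is sparse. By (11),

$$\tfrac12\,\mathbb P(\mathcal B_\mu)\le\mathbb P(\pi\in\mathcal B,\ \text{the record is proper and the cube is sparse})\le C_4N^{-K}.$$

Sum over the values of $\mu$ and divide by the probability that $\pi$ is simple. Together with Lemma 4, this proves Theorem 2. ∎
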